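# Uniform normal approximations for secondary parameters following sequential tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual corrections for a secondary mean after a sequential test involve the dependence between the two responses only through their correlation. For normal data, this is because the regression residual is independent of the monitored response. It is shown that neither normality nor any regularity of the boundaries is needed, provided that the test stops when the running sum first enters a set, which may vary arbitrarily with time. If at least $m$ observations are taken then, under mild conditions on their distribution, the standardised sum of the residuals is normal to order $m^{-1/2}$, uniformly over all such tests. Conditionally on the outcome of the test, it is normal with mean error of order $(\log m/m)^{1/2}$, and the power of the logarithm cannot be reduced. For truncated tests, a necessary and sufficient condition for uniform asymptotic normality is obtained. In particular, the chi-squared interval for a normal variance is asymptotically valid after every such test on the mean.

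## 1. Introduction

Consider a trial in which a primary response is monitored sequentially and a secondary response is recorded alongside it. When the trial ends, a confidence interval is wanted for the secondary mean. If the responses are bivariate normal with correlation $\gamma$, then the standardised errors of the two sample means at the stopping time $N$ satisfy

$$Z_{N2}=\gamma Z_{N1}+\sqrt{1-\gamma^2}\,W_N, \tag{1}$$

where $W_N$ is standard normal and independent of the test. This relation underlies the bias formula of Whitehead [19], and the corrected intervals of Whitehead, Todd and Hall [20] and of Weng and Coad [18]. All of their corrections for stopping vanish when $\gamma=0$.

Without normality, the regression residual is only uncorrelated with the primary response. This situation arises even within the normal model of [18], whose variance estimators are built from squared observations. Can a sequential test bias a quantity with which the monitored response is uncorrelated? A general stopping time certainly can, since it may wait until the sample variance is significantly too large. However, the tests used in practice stop when the running sum enters a prescribed set. We show that no test of this kind can have such an effect in large samples, however irregular the sets and however long the test is allowed to run.

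Earlier normal approximations for stopped sums restrict the stopping rule. Anscombe's theorem [1], which is used for the variance estimator in [18], requires $N$ to be asymptotically equivalent to a constant. Gut and Janson [5] and Keener [9] treat a second component at the time when the first crosses a straight line. Expansions for smooth curved boundaries are given by Lai and Wang [13] and, on the Brownian scale, by Keener [10]. For a fixed sample size, the conditional distribution of one sum given another has been studied by Holst [6], with rates due to Klein, Lagnoux and Petit [12] and to Dey and Terlov [3].

For unrestricted rules, the available method is a confidence sequence, such as that of Waudby-Smith *et al.* [17]. This is wider than the fixed-sample interval by a factor of order at least $(\log\log N)^{1/2}$. Kirichenko and Grünwald [11] and Duchi and Haque [4] show that such a factor is unavoidable if all stopping times are allowed. The bounds in the present paper hold for all boundaries at once and carry no such factor. They are of lower order than the very weak expansions in [18], but they require no averaging over the parameter, no limit for the sample size and no normality.

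The idea is that a single residual is almost independent of a long sum to which its observation contributes. A path that has not yet stopped is a free path minus one that stopped earlier, and a path can stop only once. So the near independence survives the stopping rule. The sharp rates need an entropy bound and a decomposition into cycles, the latter adapted from the proof of the sector condition for mean-zero exclusion processes [16].

The general method and the main theorems are presented in Section 2, and they are applied to confidence intervals in Section 3. The assumptions and the rates are examined in Section 4, and Section 5 contains some remarks. The longer proofs are in the Appendix.

## 2. A residual observed with a monitored sum

### 2.1. The general method for first-entrance rules

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed, where $X\in\Re^d$ has distribution $F$, and $Y$ is real with $EY=0$ and $EY^2=1$. Let $\mathcal F_n$ be generated by the first $n$ pairs, and write

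$$S_n=\sum_{j=1}^nX_j,\qquad T_n=\sum_{j=1}^nY_j,\qquad W_n=T_n/\sqrt n .$$

Let $\mathcal N_m$ denote the collection of all almost surely finite stopping times of the form

$$N=\inf\{n\ge m:S_n\in B_n\},$$

where the $B_n$ are arbitrary Borel sets. This includes sequential probability ratio tests, repeated significance tests, triangular tests and their group sequential versions. Put $B_n=\emptyset$ for $n<m$ and, if $N$ is bounded, $B_n=\Re^d$ beyond the bound. Let $N_j=\inf\{n\ge j:S_n\in B_n\}$, so that $N=N_j$ on $\{N\ge j\}$.

Write $E^*$ and $P^*$ for conditioning on the outcome $(N,S_N)$ of the test, and let

$$\Delta(N)=E\sup_z|P^*(W_N\le z)-\Phi(z)|,$$

where $\Phi$ is the standard normal distribution function, with density $\phi$. Thus, for any event $A$ determined by $(N,S_N)$, such as rejection of the null hypothesis, $|P(W_N\le z\mid A)-\Phi(z)|\le\Delta(N)/P(A)$.

For an integrable complex variable $\zeta=\zeta(X,Y)$ with mean zero and for $0<\lambda<1$, put $\zeta_j=\zeta(X_j,Y_j)$,

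$$\varepsilon_r(\zeta)=E|E(\zeta_1\mid S_r)|\quad\text{and}\quad\Lambda(\zeta,\lambda)=\sum_{r\ge1}\lambda^r\varepsilon_r(\zeta).$$

These quantities do not involve the stopping rule.

**Lemma 1.** *If $N\in\mathcal N_m$ is bounded, then, for every $k\ge1$,*

$$\sum_{j_1<\cdots<j_k}\lambda^{j_k}E\big|E^*(\zeta_{j_1}\cdots\zeta_{j_k}1_{\{N\ge j_k\}})\big|\le\{2\Lambda(\zeta,\lambda)\}^k .$$

*Proof.* For integrable $\mathcal F_j$-measurable $\xi$, let $[\xi]_j=E|E(\xi1_{\{N\ge j\}}\mid S_j)|$. Since $(N_j,S_{N_j})$ is a function of $S_j,S_{j+1},\ldots$, the Markov property gives $E|E^*(\xi1_{\{N\ge j\}})|\le[\xi]_j$.

Now let $\xi$ be $\mathcal F_i$-measurable, $\eta=E(\xi1_{\{N\ge i\}}\mid S_i)$, $j>i$ and $|g|\le1$. By the Markov property again,

$$E\{\xi\zeta_j1_{\{N\ge j\}}g(S_j)\}=E\{\eta\zeta_jg(S_j)\}-\sum_{l=i}^{j-1}E\{\eta1_{\{N_i=l\}}\zeta_jg(S_j)\}.$$

By exchangeability, $|E\{\zeta_jg(S_j)\mid\mathcal F_l\}|\le\varepsilon_{j-l}(\zeta)$ for $l<j$. Hence

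$$[\xi\zeta_j]_j\le\varepsilon_{j-i}(\zeta)E|\eta|+\sum_{l=i}^{j-1}\varepsilon_{j-l}(\zeta)E(|\eta|1_{\{N_i=l\}}).$$

The events $\{N_i=l\}$ are disjoint and $\lambda^{j-i}\le\lambda^{j-l}$. So $\sum_{j>i}\lambda^{j-i}[\xi\zeta_j]_j\le2\Lambda(\zeta,\lambda)[\xi]_i$. Apply this $k$ times, starting from $i=0$ and $\xi=1$. □

From now on, let $\psi=Ee^{itY}$, $\lambda=|\psi|^{1/2}$, $\zeta^t=e^{itY}-\psi$ and $\Lambda_t=\Lambda(\zeta^t,\lambda)$.

**Proposition 2.** *Suppose that $N\in\mathcal N_m$ is bounded, $1/2\le|\psi|<1$ and $\Lambda_t\le1/8$. Then*

$$E|E^*(e^{itT_N})-\psi^N|\le8\lambda^m\Lambda_t \tag{2}$$

*and*

$$E\Big|E^*\Big(e^{itT_N}-\psi^N-\psi^{N-1}\sum_{j\le N}\zeta^t_j\Big)\Big|\le32\lambda^m\Lambda_t^2. \tag{3}$$

*Proof.* Expanding the product of the factors $\psi+\zeta_j^t$ gives

$$e^{itT_N}=\sum_{k\ge0}\psi^{N-k}\sum_{j_1<\cdots<j_k\le N}\zeta^t_{j_1}\cdots\zeta^t_{j_k}.$$

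On $\{N\ge j_k\}$ we have $|\psi|^{N-k}\le2^k\lambda^{m+j_k}$. By Lemma 1, the conditional expectation of the $k$th term has mean modulus at most $\lambda^m(4\Lambda_t)^k$. Sum over $k\ge1$ and over $k\ge2$. □

We also need Esseen's inequality ([15], Chap. 5). If $H$ is a distribution function, and $G$ is differentiable and of bounded variation with $G(-\infty)=0$ and $G(\infty)=1$, then, for all $U>0$,

$$\sup|H-G|\le C\int_{-U}^U\frac{|\hat H(\tau)-\hat G(\tau)|}{|\tau|}d\tau+\frac CU\sup|G'|, \tag{4}$$

where $C$ is absolute and the hats denote Fourier–Stieltjes transforms.

The first theorem concerns tests whose maximum size is a multiple of the initial size, as in Section 4 of [18]. It makes no assumption about $F$.

**Theorem 3.** *Fix an integer $K\ge2$, and let $\sup_N$ extend over all $N\in\mathcal N_m$ with $N\le Km$. The following are equivalent as $m\to\infty$:*

(i) $E|E(W_m\mid S_m)|\to0$;

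(ii) $\sup_N\Delta(N)\to0$;

(iii) $\sup_N\sup_z|P(W_N\le z)-\Phi(z)|\to0$.

*Proof.* Clearly (ii) implies (iii). Assume (iii), and let $N=m$ if $E(W_m\mid S_m)>0$ and $N=2m$ otherwise. Then $EW_N^2\le2$, so that $EW_N\to0$. Since $2EW_N=(1-2^{-1/2})E|E(W_m\mid S_m)|$, (i) follows.

Now assume (i), which says that $\varepsilon_r(Y)=o(r^{-1/2})$. By exchangeability and the law of large numbers, $\varepsilon_r(Y^2-1)\to0$. As $t\to0$, we have $1-\lambda\sim t^2/4$ and

$$E|\zeta^t-itY+t^2(Y^2-1)/2|=o(t^2).$$

Therefore

$$\Lambda_t\le|t|\Lambda(Y,\lambda)+t^2\Lambda(Y^2-1,\lambda)+\frac{o(t^2)}{1-\lambda}\to0 .$$

Applying (4) conditionally, with cut-off $U\sqrt{N/m}$, gives

$$\Delta(N)\le C\int_{-U}^U\frac{E|E^*(e^{i\tau T_N/\sqrt m})-e^{-N\tau^2/(2m)}|}{|\tau|}d\tau+\frac CU .$$

The integrand is at most $2\sqrt K$, because $ET_N^2\le Km$. For each $\tau\ne0$ it tends to zero uniformly in $N$, by (2) and the relation $\psi=e^{-t^2/2}+o(t^2)$. Let $m\to\infty$ and then $U\to\infty$ to obtain (ii). □

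### 2.2. Rates of convergence for untruncated tests

We now remove the upper bound on $N$, under the following conditions.

C1. Either $X$ takes values in $\mathbb Z^d$ and the differences of its atoms generate $\mathbb Z^d$, or $S_k$ has a bounded density for some $k$.

C2. $E|Y|^3$ and $E\{(1+Y^2)|X|^2\}$ are finite, and $E(XY)=0$.

Other lattices reduce to $\mathbb Z^d$ by an affine transformation, and fourth moments suffice for the finiteness in C2. In what follows, $c$ and $C$ are positive constants that depend only on the distribution of $(X,Y)$, as does the meaning of "large $m$". Let $\theta=EX$, $Z_n=(S_n-n\theta)/\sqrt n$ and $\mu_N=E^*(W_N)$. To first order, the only effect of stopping on $W_N$ is to shift it by $\mu_N$.

**Proposition 4.** *Suppose that C1 and C2 hold. Then, for all large $m$ and all $N\in\mathcal N_m$,*

$$E\sup_z|P^*(W_N\le z)-\Phi(z)+\mu_N\phi(z)|\le C/\sqrt m .$$

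**Theorem 5.** *Suppose that C1 and C2 hold. Then, for all $m\ge2$, $N\in\mathcal N_m$ and $b\in\Re^d$,*

$$\Delta(N)\le C\sqrt{\frac{\log m}{m}} \tag{5}$$

*and*

$$\sup_z|P(W_N+b\cdot Z_N\le z)-E\Phi(z-b\cdot Z_N)|\le\frac{C(1+|b|^2)}{\sqrt m}. \tag{6}$$

The proofs are in Appendix A.4. With $b=0$, (6) is a Berry–Esseen bound for $W_N$ that holds simultaneously for all boundaries. Its order cannot be improved even for the fixed sample size $N=m$. Note that $Z_N$ itself need not be approximately normal, or even stochastically bounded.

## 3. Confidence intervals with unknown covariance matrix

### 3.1. The secondary mean

Let $(X_{1j},X_{2j})$, $j\ge1$, be independent and identically distributed, with means $\theta_i$, positive variances $\sigma_i^2$, correlation $\gamma\in(-1,1)$ and finite fourth moments. Suppose that $X_j=X_{1j}$ is monitored and satisfies C1. Let $\hat\theta_{ni}$ be the sample means and $Z_{ni}=\sqrt n(\hat\theta_{ni}-\theta_i)/\sigma_i$. Take $Y_j$ to be the standardised residual from the population linear regression of $X_{2j}$ on $X_{1j}$. Then C2 and the identity (1) hold.

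Let $\hat\beta_n$ and $\hat\tau_n^2$ be the least squares slope and residual variance, and put

$$\hat W_n=\sqrt n\{\hat\theta_{n2}-\theta_2-\hat\beta_n(\hat\theta_{n1}-\theta_1)\}/\hat\tau_n ,$$

with any convention when a denominator vanishes.

**Corollary 6.** *Let $W$ be standard normal and independent of the data. Then, for all $N\in\mathcal N_m$,*

$$\sup_z|P(Z_{N2}\le z)-P(\gamma Z_{N1}+\sqrt{1-\gamma^2}\,W\le z)|\le C/\sqrt m .$$

*Moreover, $E\sup_z|P^*(\hat W_N\le z)-\Phi(z)|\to0$ as $m\to\infty$, uniformly in $N\in\mathcal N_m$.*

*Proof.* The first statement is (6). By the law of the iterated logarithm, the sample moments of orders one and two have errors $O\{(\log\log n/n)^{1/2}\}$ almost surely. So $\hat W_n-W_n\to0$ almost surely. For any $\delta>0$, the expectation in the second statement is at most $\Delta(N)+\delta+P(\sup_{n\ge m}|\hat W_n-W_n|>\delta)$, and the result follows from (5). □

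If $\gamma=0$, the same argument shows that the ordinary Student interval for $\theta_2$ has asymptotically correct coverage, uniformly over $\mathcal N_m$. For general $\gamma$, let $\mathcal I$ be any confidence interval for $\theta_1$ based on $(N,S_N)$, with coverage at least $1-\alpha_1$. Then

$$\bigcup_{x\in\mathcal I}\Big[\hat\theta_{N2}+\hat\beta_N(x-\hat\theta_{N1})\pm\frac{\hat\tau_N}{\sqrt N}\Phi^{-1}(1-\alpha_2/2)\Big]$$

covers $\theta_2$ with probability at least $(1-\alpha_1)(1-\alpha_2)-o(1)$, uniformly in the test and in $\mathcal I$.

Corrections may also be transferred directly. Suppose that $\nu=\nu(N,S_N)$ brings the distribution function of $Z_{N1}-\nu$ within $\delta$ of $\Phi$. Then, by (1), that of $Z_{N2}-\gamma\nu$ is within $\delta+\Delta(N)$ of $\Phi$. Thus the rule of multiplying the primary mean correction by $\gamma$, which relates formulae (15) and (17) of [18], applies to non-normal data and to corrections that are not small.

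### 3.2. The covariance parameters of the bivariate normal model

Now suppose that the data are bivariate normal. Let $\hat\sigma_{ni}^2$ and $\hat\gamma_n$ be the sample variances and correlation. For any one of these statistics, let $U_n$ be its distribution function for fixed sample size $n$, evaluated at the statistic. Then $U_n$ is uniform on $(0,1)$, and the classical intervals are obtained by inverting it.

**Corollary 7.** *There is an absolute constant $C$ such that, for each of the three statistics, all parameter values, all $m\ge3$ and all $N\in\mathcal N_m$,*

$$E\sup_{0<u<1}|P^*(U_N\le u)-u|\le C\sqrt{\frac{\log m}m}.$$

*For $\hat\sigma^2_{N1}$, we also have $\sup_{0<u<1}|P(U_N\le u)-u|\le C/\sqrt m$.*

The proof is in Appendix A.5. So the fixed-sample intervals for $\sigma_1^2$, $\sigma_2^2$ and $\gamma$ are asymptotically valid after every test in $\mathcal N_m$, even conditionally on its outcome.

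## 4. Sharpness of the results

### 4.1. The assumptions

Let $X$ be standard normal and $Y=(X^2-1)/\sqrt2$, so that C1 and C2 hold. The rule $N=\inf\{n\ge m:W_n>2\}$ depends only on the monitored observations and is finite by the law of the iterated logarithm, yet $W_N>2$ always. So Theorem 5 does not extend to all stopping times of the monitored process.

Next, let $X$ be uniform on $\{0,1,\sqrt2\}$, and let $Y$ be a standardised function of $X$ that is uncorrelated with $X$. Now $n$ and $S_n$ determine the frequencies of the three values, and hence $W_n$. The rule above then belongs to $\mathcal N_m$. So C1 cannot be omitted.

### 4.2. The logarithmic factor

The difference between the rates in (5) and (6) is real.

**Theorem 8.** *Let $X$ be standard normal and $Y=(X^2-1)/\sqrt2$. For every large $m$, there is an $N\in\mathcal N_m$ with $N\le2m$ and*

$$\Delta(N)\ge c\sqrt{\frac{\log m}{m\log\log m}} .$$

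The proof is in Appendix A.6. The rule inspects the path on many successively finer scales and records the results in the digits of $N$, each of which carries a fixed amount of information about the variance. The accumulation of an effect over scales is similar in spirit to the singular parabolic measures of Kaufman and Wu [8].

## 5. Discussion

We have shown that a first-entrance test affects a secondary mean only through the linear regression on the monitored response, up to an error of the same order as in the fixed-sample central limit theorem. For the normal variance, the worst conditional error is $m^{-1/2}(\log m)^{1/2+o(1)}$. A factor of $(\log\log m)^{1/2}$ separates (5) from Theorem 8, and we have not closed this gap.

Since $d$ is arbitrary, the results cover several primary responses. They also cover tests that use an estimated variance, such as the triangular test in Section 5 of [18]. There one takes $X_j=(X_{1j},X_{1j}^2)$, which satisfies C1 when $X_{1j}$ is normal, and regresses the secondary response on both coordinates.

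## Appendix A

Conditions C1 and C2 are assumed throughout. Let $\mathbb G$ be $\mathbb Z^d$ or $\Re^d$, according to the case in C1. Integrals, densities and the norm $\|\cdot\|_2$ refer to counting or Lebesgue measure on $\mathbb G$, and $e_1,\ldots,e_d$ are the unit vectors. For $v\in L^2(\mathbb G)$, define

$$\mathcal E(v)=\int\operatorname{var}\{v(s-X)\}\,ds .$$

### A.1. Smoothing properties of the random walk

**Lemma 9.** *For every $y\in\mathbb G$, the following hold.*

(i) *There are an integer $k\le C(1+|y|)$ and random vectors $\xi_1,\xi_1',\ldots,\xi_k,\xi_k'$, each bounded by $C$ and with distribution at most $CF$, such that $\sum_i(\xi_i-\xi_i')=y$ almost surely.*

(ii) $\|v(\cdot+y)-v\|_2\le C(1+|y|)\mathcal E(v)^{1/2}$ *for all $v\in L^2(\mathbb G)$.*

(iii) *The measure $F^{*r}*(\delta_y-\delta_0)$ has total variation at most $C(1+|y|)/\sqrt{r+1}$.*

We call the pairs in (i) a *chain* for $y$. Part (iii) is the standard coupling bound of Mineka [14].

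*Proof.* By concatenation, it suffices to treat $y=\pm e_i$ in the lattice case and $|y|\le c$ in the density case. In the lattice case, (i) follows by writing $e_i$ as a sum of differences of atoms.

In the density case, take $k$ as in C1 and $R$ such that the event $A=\{\max_{i\le k}|X_i|\le R\}$ has positive probability. Let $g$ be the density of $P(S_k\in\cdot\,,A)$. By continuity of translation in $L^1$, $\int\min\{g(s),g(s+y)\}ds\ge c$ for $|y|\le c$. Draw $V$ with density proportional to this minimum, so that $V$ and $V+y$ both have densities at most $g/c$. Then draw $(\xi_i')$ and $(\xi_i)$ from the conditional distribution of $(X_1,\ldots,X_k)$ given $A$ and $S_k$, at the values $V$ and $V+y$, respectively. This proves (i).

For (ii), let $\alpha(x)=\|v(\cdot-x)-v*F\|_2$, so that $E\alpha(X)^2=\mathcal E(v)$. The triangle inequality gives $\|v(\cdot+y)-v\|_2\le\sum_i\{\alpha(\xi_i)+\alpha(\xi_i')\}$. Take expectations.

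For (iii), in both cases $F^{*k}$ dominates $c$ times the distribution of $V+\beta y$, where $V=\sum\xi_i'$ and $\beta$ is an independent Bernoulli$(1/2)$ variable. So $F^{*r}$ is a mixture of translates of the distribution of $y\,\mathrm{Bin}(M,1/2)$, where $M\sim\mathrm{Bin}(\lfloor r/k\rfloor,c)$. Given $M$, a shift by $y$ changes this distribution by at most $C/\sqrt{M+1}$ in total variation. Average over $M$. □

The next lemma is a variant of the argument of Hyers [7].

**Lemma 10.** *Let $\Gamma:\mathbb G\to\Re$ be bounded on bounded sets, and suppose that*

$$|\Gamma(y+y')-\Gamma(y)-\Gamma(y')|\le\eta(1+|y|+|y'|)^2$$

*for all $y,y'$. Then there is a $b\in\Re^d$ such that $|\Gamma(y)-b\cdot y|\le C\eta(1+|y|)^2$ for all $y$.*

*Proof.* After subtracting a linear function, assume that $\Gamma(e_i)=0$ for all $i$. On $[-2,2]^d$, replacing a point by its fractional part then changes $\Gamma$ by at most $C\eta$. Let $M$ be the supremum of $|\Gamma|$ on $[0,1)^d\cap\mathbb G$. Comparing $2\Gamma(y)$ with $\Gamma(2y)$ gives $2M\le M+C\eta$.

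So the supremum $M_l$ of $|\Gamma|$ on $[-2^l,2^l]^d\cap\mathbb G$ satisfies $M_0\le C\eta$. Each point of the $l$th cube is a sum of two points of the preceding one. Hence $M_l\le2M_{l-1}+C\eta4^l$, which gives $M_l\le C\eta4^l$. □

**Lemma 11.** *If $E\zeta=0$, then $\varepsilon_r(\zeta)\le Cr^{-1/2}E\{(1+|X|)|\zeta|\}$. Moreover, $\varepsilon_r(Y)\le C/r$.*

*Proof.* We may take $\zeta$ to be real. For $|g|\le1$, let $\Gamma(y)=Eg(y+S_{r-1})-Eg(S_{r-1})$. Then $\varepsilon_r(\zeta)=\sup_gE\{\zeta\Gamma(X)\}$, and the first bound follows from Lemma 9(iii).

Next, $\Gamma(y+y')-\Gamma(y)-\Gamma(y')$ is the integral of $g$ with respect to $F^{*(r-1)}*(\delta_y-\delta_0)*(\delta_{y'}-\delta_0)$. Splitting the convolution power into two nearly equal parts shows that Lemma 10 applies with $\eta=C/r$. Since $E(XY)=0$, the second bound follows. □

### A.2. A bilinear inequality

**Lemma 12.** *Let $0\le v\le w$, where $w\in L^2(\mathbb G)$, and let $u$ be real, bounded and measurable. Then*

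$$\Big|\int v(s)w(s)E\{Yu(s+X)\}ds\Big|^2\le C\{\mathcal E(v)+\mathcal E(w)\}\int w(s)^2\operatorname{var}\{u(s+X)\}ds .$$

*Proof.* Let $A^2=\mathcal E(v)+\mathcal E(w)$, and let $D^2$ denote the last integral. Define

$$G(x)=\int v(s)w(s)u(s+x)ds,\qquad\kappa(x)=\|w\{u(\cdot+x)-Eu(\cdot+X)\}\|_2 .$$

Then $E\kappa(X)^2=D^2$, and we must show that $|E\{YG(X)\}|\le CAD$. We do this by showing that $G$ is nearly affine.

Consider pairs $(x_i,x_i')$, $i=1,\ldots,k$, which form a cycle, in the sense that $\sum_i(x_i-x_i')=0$. Put $y_i=\sum_{l\le i}(x_l-x_l')$ and $a_i=y_i-x_i=y_{i-1}-x_i'$. Let $v_i=v(\cdot+a_i)$ and $w_i=w(\cdot+a_i)$. A change of variable gives

$$G(x_i)-G(x_i')=\int v_i(s)w_i(s)\{u(s+y_i)-u(s+y_{i-1})\}ds .$$

The terms in braces sum to zero over $i$. So, in the sum of these integrals, we may subtract $\min_lv_l\min_lw_l$ from each $v_iw_i$. Since $v\le w$,

$$0\le v_iw_i-\min_lv_l\min_lw_l\le w_i\sum_{l<k}(|v_{l+1}-v_l|+|w_{l+1}-w_l|).$$

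Now $a_{l+1}-a_l=x_l-x_{l+1}'$ and $\|w_i\{u(\cdot+y_i)-u(\cdot+y_{i-1})\}\|_2\le\kappa(x_i)+\kappa(x_i')$. By Lemma 9(ii) and the Cauchy–Schwarz inequality,

$$\Big|\sum_i\{G(x_i)-G(x_i')\}\Big|\le CA\sum_i(1+|x_i|+|x_i'|)\sum_i\{\kappa(x_i)+\kappa(x_i')\}. \tag{7}$$

For each $y$, choose a chain and put $\Gamma(y)=E\sum_i\{G(\xi_i)-G(\xi_i')\}$. This function is bounded on bounded sets. The chains for $y$ and $y'$, together with the chain for $y+y'$ with each pair reversed, form a cycle. Each $\kappa(\xi_i)$ and $\kappa(\xi_i')$ has expectation at most $CD$. Taking expectations in (7) therefore shows that Lemma 10 applies with $\eta=CAD$. Let $b$ be the resulting vector.

Finally, any pair $(x,x')$ forms a cycle with the reversed chain for $x-x'$. With $\omega=1+|x|+|x'|$, (7) and Lemma 10 give

$$|G(x)-G(x')-b\cdot(x-x')|\le CA\omega\{\kappa(x)+\kappa(x')+\omega D\}.$$

Take $x=X$ and $x'=X'$, a copy of $X$ independent of $(X,Y)$. Since $EY=0$ and $E(XY)=0$,

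$$E\{YG(X)\}=E[Y\{G(X)-G(X')-b\cdot(X-X')\}].$$

By C2, both $E(Y^2\omega^2)$ and $E(|Y|\omega^2)$ are finite. So the last display has modulus at most $CAD$. □

### A.3. Bounds for conditional means

**Lemma 13.** *For all large $m$ and all bounded $N\in\mathcal N_m$, the following hold:*

(i) $E|\mu_N|\le C(\log m/m)^{1/2}$;

(ii) $E[\{E(T_n1_{\{N>n\}}\mid S_n)\}^2]\le C\{1+\log(n/m)\}$ *for all $n\ge m$.*

*Proof.* Let $l=\lfloor m/2\rfloor$. By the local limit theorems ([2], Sections 19 and 22), $S_j$ has a density $f_j\le Cj^{-d/2}\le1$ for $j\ge l$, when $m$ is large. Let $p_j$ and $q_j$ be the densities of $S_j$ on $\{N>j\}$ and $\{N=j\}$. They have disjoint supports, and $p_{j-1}*F=p_j+q_j$.

Write $H(p)=-\int p\log p$, which is finite and nonnegative for all of these densities. For densities $p$ and $q$ of equal mass, $\int p\log(p/q)\ge\|\sqrt p-\sqrt q\|_2^2$. Hence

$$H(p*F)-H(p)=E\int p(s-X)\log\frac{p(s-X)}{(p*F)(s)}ds\ge\mathcal E(\sqrt p). \tag{8}$$

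Consider (i). Summing (8) gives, for $n>l$,

$$\sum_{j=l+1}^n\mathcal E(\sqrt{p_{j-1}})\le H(p_n)+\sum_{j=m}^nH(q_j)\le C\log n . \tag{9}$$

For the last step, regard $q_m,\ldots,q_n,p_n$ as one probability density on at most $n+1$ copies of $\mathbb G$. Its entropy is at most its cross-entropy with the density proportional to $e^{-|s|/n}$, and $E|S_{N\wedge n}|\le nE|X|$.

Let $g(N,S_N)=\operatorname{sign}(\mu_N)/\sqrt N$, so that

$$E|\mu_N|=\sum_jE\{Y_j1_{\{N\ge j\}}g(N,S_N)\}.$$

The first $m$ terms are equal, because $(N,S_N)$ is unchanged by permuting the first $m$ observations. So the sum is at most twice the sum of the moduli of the terms with $j>l$. With $u_j(s)=E\{g(N_j,S_{N_j})\mid S_j=s\}$, such a term equals

$$\int p_{j-1}(s)E\{Yu_j(s+X)\}ds. \tag{10}$$

The martingale $M_j=E\{g(N,S_N)\mid\mathcal F_j\}$ equals $u_j(S_j)$ on $\{N\ge j\}$ and is constant from time $N$. Hence

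$$D_j^2:=\int p_{j-1}(s)\operatorname{var}\{u_j(s+X)\}ds=E(M_j-M_{j-1})^2,$$

and $\sum_{j>n}D_j^2\le E(N^{-1}1_{\{N>n\}})\le1/n$. Apply Lemma 12 with $v=w=\sqrt{p_{j-1}}$. By (9) and the Cauchy–Schwarz inequality, the moduli of (10) for $n<j\le2n$ have sum at most $C(\log n/n)^{1/2}$. Summing over $n=l,2l,4l,\ldots$ proves (i).

For (ii), by duality it suffices to bound $|E\{T_n1_{\{N>n\}}g(S_n)\}|$ by $C\{1+\log(n/m)\}^{1/2}$ for bounded $g\ge0$ with $Eg(S_n)^2\le1$. As before, it is at most twice the sum of the moduli of (10) over $l<j\le n$, where now

$$u_j(s)=E\{1_{\{N_j>n\}}g(S_n)\mid S_j=s\}.$$

This time, apply Lemma 12 with $w=w_{j-1}$ and $v=v_{j-1}$, where

$$w_j=\sqrt{f_j},\qquad v_j=\ell_jw_j,\qquad\ell_j(s)=P(N>j\mid S_j=s).$$

Three sums over $l<j\le n$ must be bounded.

First, $0\le u_{j-1}(s)\le Eu_j(s+X)$, so that

$$\sum_j\int f_{j-1}(s)\operatorname{var}\{u_j(s+X)\}ds\le\sum_j\{Eu_j(S_j)^2-Eu_{j-1}(S_{j-1})^2\}\le1 .$$

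Secondly, the bound on $f_l$ gives $H(f_l)\ge(d/2)\log l-C$. Comparison with the density proportional to $e^{-|s-n\theta|^2/n}$ gives $H(f_n)\le(d/2)\log n+C$. So, by (8),

$$\sum_j\mathcal E(w_{j-1})\le H(f_n)-H(f_l)\le C\{1+\log(n/m)\}.$$

Thirdly, let $\bar\ell_j(s)=E\{\ell_{j-1}(S_{j-1})\mid S_j=s\}=P(N\ge j\mid S_j=s)$, so that $\ell_j\le\bar\ell_j\le1$. Bounding the variance of $v_{j-1}(s-X)$ by its mean square distance from $\bar\ell_j(s)Ew_{j-1}(s-X)$ gives

$$\begin{aligned}\mathcal E(v_{j-1})&\le2E\{\ell_{j-1}(S_{j-1})-\bar\ell_j(S_j)\}^2+2\mathcal E(w_{j-1})\\&\le2\{E\ell_{j-1}(S_{j-1})^2-E\ell_j(S_j)^2\}+2\mathcal E(w_{j-1}).\end{aligned}$$

Thus $\sum_j\mathcal E(v_{j-1})\le C\{1+\log(n/m)\}$, and (ii) follows from the Cauchy–Schwarz inequality. □

### A.4. Proofs of Proposition 4 and Theorem 5

For $n\ge m$, the rule $N\wedge n$ belongs to $\mathcal N_m$, and on $\{N<n\}$ it gives the same conditional distributions as $N$. Letting $n\to\infty$ shows that it suffices to treat bounded $N$. We may also assume that $m$ is large.

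**Proof of Proposition 4.** Choose a small $\delta>0$ such that $1/2\le|\psi|\le e^{-t^2/4}$ for $0<|t|\le\delta$. Write $\zeta^t=itY+\rho$, where $E\rho=0$ and $|\rho|\le t^2(1+Y^2)/2$. By Lemma 11,

$$\Lambda(\rho,\lambda)\le C|t|\quad\text{and}\quad\Lambda_t\le C|t|\log(1/|t|).$$

Reduce $\delta$ so that $\Lambda_t\le1/8$, and note that $\Lambda_t^2\le C|t|$. By (3), and by Lemma 1 applied to $\rho$ with $k=1$,

$$E|E^*(e^{itT_N})-\psi^N-it\psi^{N-1}\sqrt N\mu_N|\le C|t|e^{-cmt^2}.$$

Since $|\psi-e^{-t^2/2}|\le C|t|^3$, both $\psi^n$ and $\psi^{n-1}$ are within $C|t|e^{-cnt^2}$ of $e^{-nt^2/2}$. The factor $|t|\sqrt N$ can be absorbed by reducing $c$, and $E|\mu_N|\le C$ by Lemma 13(i). Hence

$$E|E^*(e^{itT_N})-e^{-Nt^2/2}(1+it\sqrt N\mu_N)|\le C|t|e^{-cmt^2}.$$

The function $\Phi-\mu_N\phi$ has transform $e^{-\tau^2/2}(1+i\tau\mu_N)$, and its derivative is bounded by $1+|\mu_N|$. Apply (4) conditionally with $U=\delta\sqrt N$, substitute $\tau=t\sqrt N$ and take expectations. The resulting bound is

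$$C\int_{-\delta}^\delta e^{-cmt^2}dt+\frac{C(1+E|\mu_N|)}{\sqrt m}\le\frac C{\sqrt m}.\qquad\square$$

**Proof of Theorem 5.** Proposition 4 and Lemma 13(i) give (5). For (6), since $Z_N$ is a function of $(N,S_N)$, Proposition 4 reduces the problem to bounding

$$E\{\mu_N\phi(z-b\cdot Z_N)\}=E\{T_Ng_N(S_N)\},$$

where $g_n(s)=n^{-1/2}\phi\{z-b\cdot(s-n\theta)/\sqrt n\}$. Summing increments gives

$$E\{T_Ng_N(S_N)\}=E\{T_mg_m(S_m)\}+\sum_{n\ge m}E[1_{\{N>n\}}\{T_na_n(S_n)+r_n(S_n)\}],$$

where $a_n(s)=Eg_{n+1}(s+X)-g_n(s)$ and $r_n(s)=E\{Yg_{n+1}(s+X)\}$. Expand $g_{n+1}(s+X)$ about $s+\theta$, with a second-order remainder. The linear term contributes to neither function, and the constant term does not contribute to $r_n$. Uniformly in $z$, we obtain

$$|a_n(S_n)|\le C(1+|b|^2)n^{-3/2}(1+|Z_n|),\qquad|r_n(S_n)|\le C|b|^2n^{-3/2}.$$

By Lemma 11, $|E\{T_mg_m(S_m)\}|\le\sqrt m\,\varepsilon_m(Y)\le C/\sqrt m$. By Lemma 13(ii) and the Cauchy–Schwarz inequality, the remaining sum has modulus at most

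$$C(1+|b|^2)\sum_{n\ge m}n^{-3/2}\{1+\log(n/m)\}^{1/2}\le\frac{C(1+|b|^2)}{\sqrt m}.\qquad\square$$

### A.5. Proof of Corollary 7

Standardising the monitored response preserves $\mathcal N_m$. So we may take $X$ to be standard normal and $Y=(X^2-1)/\sqrt2$, and all constants are absolute. Let $V_n=\sum_{j\le n}(X_j-S_n/n)^2$ and $R_n=Z_n^2/\sqrt{2n}$, so that $(V_n-n)/\sqrt{2n}=W_n-R_n$. Doob's inequality, applied on each block $2^im\le n<2^{i+1}m$, gives

$$E\sup_{n\ge m}R_n(1+|W_n|)\le C/\sqrt m .$$

Since $R_N$ is a function of $(N,S_N)$, Proposition 4 at $z$ and at $z+R_N$ yields

$$E\sup_z|P^*(W_N-R_N\le z)-P^*(W_N\le z)|\le\frac C{\sqrt m}+E\{R_N(1+|\mu_N|)\}\le\frac C{\sqrt m}.$$

For $\hat\sigma_{N1}^2$, the Berry–Esseen theorem for the chi-squared distribution gives $|U_N-\Phi(W_N-R_N)|\le C/\sqrt m$. Both statements about this statistic now follow from Theorem 5.

For the other two statistics, condition on the whole monitored sequence, and put $\nu=\gamma\{V_N/(1-\gamma^2)\}^{1/2}$. Then $(N-1)\hat\sigma_{N2}^2/\{\sigma_2^2(1-\gamma^2)\}$ is noncentral $\chi^2_{N-1}$ with parameter $\nu^2$. Also, $\hat\gamma_N\{(N-2)/(1-\hat\gamma_N^2)\}^{1/2}$ is noncentral $t_{N-2}$ with parameter $\nu$. In each case, the conditional distribution function is monotone in $V_N$ and is the same as for a fixed sample size. So, given $(N,S_N)$, the uniform distance from the fixed-sample distribution function is at most the corresponding distance for $V_N$. □

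### A.6. Proof of Theorem 8

Let $P_\sigma$ denote the model in which the $X_j$ are normal with mean zero and variance $\sigma^2$, for $1\le\sigma\le2$. We construct a rule whose distribution changes rapidly with $\sigma$.

Let $J$ be the largest integer with $J^{8J}\le m$, so that $J\sim\log m/(8\log\log m)$. Put $L=J^4$ and $a_k=L^{J-k}$. Let $A_k$ be the set of $s$ for which the fractional part of $s/a_k$ is less than $1/2$. To each word $h=(h_1,\ldots,h_k)$ with letters in $\{0,1,2\}$ and $k\le J$, attach the time

$$n(h)=m+\sum_{i\le k}(L+h_i)a_i^2 .$$

The times of all extensions of $h$ lie in $[n(h),n(h)+\delta_k]$, where $\delta_k=(L+2)\sum_{k<i\le J}a_i^2\le2a_k^2/L$. So the times of the words of length $J$ increase strictly in lexicographic order and lie in $[m,2m]$. For these words, define

$$B_{n(h)}=\bigcap_{k:\,h_k\ne2}A_k ,$$

and let all other $B_n$ be empty. The word $(2,\ldots,2)$ gives the whole line, so that $N\le2m$.

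Define a random word $I$ recursively, as follows. Put $\tau_0=m$ and $t_{ki}=\tau_{k-1}+(L+i)a_k^2$. Let $I_k$ be the least $i\in\{0,1\}$ for which $S_{t_{ki}}\in A_k$, or $2$ if there is none. Then put $\tau_k=n(I_1,\ldots,I_k)$, which is a stopping time.

Suppose that $1_{A_k}(S_n)$ is constant over $t_{ki}\le n\le t_{ki}+\delta_k$, for every $k$ and for $i=0,1$. Then $S_{n(I)}\in B_{n(I)}$. If $h$ precedes $I$ and first differs from it at the $k$th letter, then $h_k\ne2$ and $S_{n(h)}\notin A_k$. So $N=n(I)$ on this event.

Given $\mathcal F_{\tau_{k-1}}$, the variable $S_{t_{ki}}/a_k$ is normal with variance at least $L$, so its fractional part has density $1+O(e^{-L})$. The largest displacement of the walk in the next $\delta_k$ steps is independent of it and has mean at most $Ca_k/\sqrt L$. Each of the $2J$ constancy conditions therefore fails with probability at most $C/\sqrt L$, and

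$$P_\sigma\{N\ne n(I)\}\le C/J. \tag{11}$$

The same estimate of the density gives $P_\sigma(I_k=1\mid\mathcal F_{\tau_{k-1}})=q(\sigma)+O(e^{-L})$. Here $q(\sigma)$ is the probability that, modulo one, a uniform variable lies outside $[0,1/2)$ and is moved into that interval by an independent $N(0,\sigma^2)$ increment. By Fourier series,

$$q(\sigma)=\frac14-\frac2{\pi^2}\sum_{r=1,3,5,\ldots}\frac{e^{-2\pi^2r^2\sigma^2}}{r^2},$$

so that $q'\ge c$ on $[1,2]$. The number of ones in $I$ is thus $Jq(\sigma)+o(1)$ plus a martingale with variance at most $J/4$. By Chebyshev's inequality, it is within $2\sqrt J$ of $Jq(\sigma)$ with probability at least $7/8$, for large $m$.

Choose $\sigma^*=1+C/\sqrt J$ such that $J\{q(\sigma^*)-q(1)\}>4\sqrt J$. Let $D$ be the set of times of the words of length $J$ with more than $Jq(1)+2\sqrt J$ ones. By (11), $P_{\sigma^*}(N\in D)-P_1(N\in D)\ge1/2$ for large $m$. So, for some $\sigma\in(1,\sigma^*)$,

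$$c\sqrt J\le\frac{d}{d\sigma}P_\sigma(N\in D)=\frac1\sigma E_\sigma\Big\{1_{\{N\in D\}}\sum_{j\le N}\Big(\frac{X_j^2}{\sigma^2}-1\Big)\Big\}.$$

Dividing the observations and the sets $B_n$ by this $\sigma$ gives a rule for standard normal data with $E(T_N1_{\{N\in D\}})\ge c\sqrt J$. Since $N\le2m$, it follows that $E|\mu_N|\ge c\sqrt{J/m}$. Proposition 4 at $z=0$ now gives $\Delta(N)\ge c\sqrt{J/m}-C/\sqrt m$, which proves the theorem. □

## References

[1] Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* **48**, 600–607.

[2] Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley, New York.

[3] Dey, P. S. and Terlov, G. (2023). Stein's method for conditional central limit theorem. *Ann. Probab.* **51**. arXiv:2109.09274.

[4] Duchi, J. C. and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794.

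[5] Gut, A. and Janson, S. (1983). The limiting behaviour of certain stopped sums and some applications. *Scand. J. Statist.* **10**, 281–292.

[6] Holst, L. (1981). Some conditional limit theorems in exponential families. *Ann. Probab.* **9**, 818–830.

[7] Hyers, D. H. (1941). On the stability of the linear functional equation. *Proc. Nat. Acad. Sci. USA* **27**, 222–224.

[8] Kaufman, R. and Wu, J.-M. (1980). Singularity of parabolic measures. *Compositio Math.* **40**, 243–250.

[9] Keener, R. (2006). Multivariate sequential analysis with linear boundaries. *IMS Lecture Notes Monogr. Ser.* **50**, 58–79.

[10] Keener, R. (2013). Improving Brownian approximations for boundary crossing problems. *Bernoulli* **19**, 137–153.

[11] Kirichenko, A. and Grünwald, P. (2020). Minimax rates without the fixed sample size assumption. arXiv:2006.11170.

[12] Klein, T., Lagnoux, A. and Petit, P. (2019). A conditional Berry–Esseen inequality. *J. Appl. Probab.* **56**. arXiv:1901.09911.

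[13] Lai, T. L. and Wang, J. Q. (1994). Asymptotic expansions for the distributions of stopped random walks and first passage times. *Ann. Probab.* **22**, 1957–1992.

[14] Mineka, J. (1973). A criterion for tail events for sums of independent random variables. *Z. Wahrsch. Verw. Gebiete* **25**, 163–170.

[15] Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer, Berlin.

[16] Varadhan, S. R. S. (1995). Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion. *Ann. Inst. H. Poincaré Probab. Statist.* **31**, 273–285.

[17] Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H. and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. *Ann. Statist.* **52**. arXiv:2103.06476.

[18] Weng, R. C. and Coad, D. S. (2006). Corrected confidence intervals for secondary parameters following sequential tests. *IMS Lecture Notes Monogr. Ser.* **50**, 80–104.

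[19] Whitehead, J. (1986). Supplementary analysis at the conclusion of a sequential clinical trial. *Biometrics* **42**, 461–471.

[20] Whitehead, J., Todd, S. and Hall, W. J. (2000). Confidence intervals for secondary parameters following a sequential test. *J. Roy. Statist. Soc. Ser. B* **62**, 731–745.
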